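# Tight Round Bounds for the Sequential Convexification of a Bilinear Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rahimian and Mehrotra proved that repeated rounds of single-vector convexification of a bounded bilinear set converge, in the limit, to a relaxation inside the convex hull of the $\epsilon$-feasible solutions. We show that $O((\Gamma/\epsilon)\log(\Gamma/\epsilon))$ rounds achieve this inclusion exactly, provided the disjunctions meet an explicit fineness condition. Here $\Gamma$ is the product of the diameters of balls containing the two groups of variables. The bound is tight up to an absolute constant for every choice of orthonormal bases when each group has at least two variables. In every fixed dimension with at least 21 variables per group, no sequence of convexifications by single bilinear equations has a better worst-case order in $\epsilon$, even if it is tailored to the instance. Finally, we give one set in four variables on which every such sequence of length $T$ stays at distance $\Omega(1/T)$ from the convex hull.

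**Keywords:** Bilinear programming, Disjunctive programming, Sequential convexification, Iteration complexity, Lower bounds

## 1 Introduction

This paper concerns the number of convexification steps needed to approximate the convex hull of a bilinear set

$$
\left\{(x,y)\in\mathbb R^n\times\mathbb R^m \;\middle|\; \begin{array}{l} f_\iota^\top x+g_\iota^\top y+x^\top B_\iota y+d_\iota\le 0,\quad \iota\in[p],\\ \underline x\le x\le \overline x,\quad \underline y\le y\le \overline y\end{array}\right\}. \tag{1}
$$

Replacing $x^\top B_\iota y$ by $B_\iota\bullet W$ gives a polyhedron $\mathcal K$ in the space of $z=(x,y,W)$. The set (1) is a projection of $\mathcal F:=\{z\in\mathcal K\mid W=xy^\top\}$. Given orthonormal bases $\{u_i\}$ of $\mathbb R^n$ and $\{v_j\}$ of $\mathbb R^m$, the $\epsilon$-feasible solutions form the set

$$
\mathcal F^\epsilon:=\{z\in\mathcal K \mid |u_i^\top(W-xy^\top)v_j|\le\epsilon,\ i\in[n],\ j\in[m]\}.
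$$

Sequential convexification imposes one nonconvex condition at a time and takes a convex hull after each. One pass gives the convex hull of a facial disjunctive program (Balas, 1998). The same holds for quadratically constrained sets in the symmetric semidefinite lifting (Saxena et al., 2010). For general mixed-integer sets, Owen and Mehrotra (2001) obtain the convex hull in the limit. Limit theorems for other closures appear in Averkov (2011), Bienstock et al. (2020), and Qiu and Davarnia (2026). Kojima and Takeda (2001) give iteration bounds for a different family of operators, the successive convex relaxations of Kojima and Tunçel (2000).

Fampa and Lee (2021) adapt the disjunctions of Saxena et al. (2010) to the lifting $W=xy^\top$. The work closest to ours is Rahimian and Mehrotra (2021). They apply these disjunctions cyclically over all pairs $(u_i,v_j)$ and prove that, for fine enough disjunctions, the iterates $K^t$ satisfy

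$$
\operatorname{conv}(\mathcal F)\subseteq\lim_{t\to\infty}K^t\subseteq\operatorname{conv}(\mathcal F^\epsilon). \tag{2}
$$

Their theorem gives no rate. Their companion paper (Rahimian and Mehrotra, 2020) gives a finite cutting plane algorithm for optimizing one objective to $\epsilon$-optimality. On the negative side, Dey et al. (2024) show that a single aggregation closure of two bilinear equations need not be the convex hull. We know of no earlier upper or lower bound on the number of rounds behind (2).

We determine the worst-case order of this number and show that other choices of directions cannot improve its dependence on $\epsilon$. Let $D_x,D_y>0$ be the diameters of Euclidean balls containing the projections of $\mathcal K$ onto the $x$- and $y$-spaces. The lengths of the box diagonals are always sufficient. Put $\Gamma:=D_xD_y$.

- For $\epsilon\le\Gamma$ and disjunctions with at least $(D_x+D_y)/\sqrt{8\epsilon}$ intervals, we have $K^t\subseteq\operatorname{conv}(\mathcal F^\epsilon)$ once $t\ge1+(2\Gamma/\epsilon)\ln(10\Gamma/\epsilon)$ (Theorem 1 and Corollary 1).
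- For all $n,m\ge2$, all bases, and all small $\epsilon$, an instance with two constraints needs $\Omega((\Gamma/\epsilon)\log(\Gamma/\epsilon))$ rounds (Theorem 3).
- Suppose each step may convexify exactly with respect to any equation $A\bullet W=x^\top Ay$. For fixed $n,m\ge21$ and each small $\epsilon$, there is an instance on a fixed box on which every sequence of such steps needs length $\Omega(\epsilon^{-1}\log(1/\epsilon))$ (Theorem 4).
- On one instance with $n=m=2$, any $T$ such steps leave a distance of at least $1/(1+832T)$ from $\operatorname{conv}(\mathcal F)$ (Theorem 5).

Section 2 recalls the procedure. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 discusses limitations and open questions.

**Notation and Definitions:** We write $[d]=\{1,\dots,d\}$ and $A\bullet W=\operatorname{tr}(A^\top W)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Distances in the lifted space are Euclidean, and $d_H$ is the Hausdorff distance. The orthogonal projector onto a subspace $U$ is $P_U$. For $z=(x,y,W)$, the residual, its coordinates, and the violation are

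$$
R(z):=W-xy^\top,\qquad r_{ij}(z):=u_i^\top R(z)v_j,\qquad \nu(z):=\max_{i,j}|r_{ij}(z)|.
$$

The point $(x,y,xy^\top+R)$ is denoted by $\langle x,y;R\rangle$. We do not assume that $W$ is bounded on $\mathcal K$.

## 2 Sequential Convexification Procedure of Rahimian and Mehrotra (2021)

Fix $q\in\mathbb N$ and a pair $(i,j)$, and put $p_\pm:=(u_i^\top x\pm v_j^\top y)/2$. Divide the range of each of $p_+$ and $p_-$ over $\mathcal K$ into $q$ equal intervals. For a convex set $C\subseteq\mathcal K$, each pair of intervals $[\alpha,\alpha']$, $[\beta,\beta']$ defines a disjunct. It consists of the points $z\in C$ with $p_+\in[\alpha,\alpha']$, $p_-\in[\beta,\beta']$, and

$$
-(p_--\beta)(\beta'-p_-)\le r_{ij}(z)\le(p_+-\alpha)(\alpha'-p_+). \tag{3}
$$

The single-vector convexification $\mathcal P^q_{ij}(C)$ is the convex hull of the union of these $q^2$ disjuncts. We call one application of this operator a *step*. A *round* consists of one step for each of the $nm$ pairs. Starting from $K^0=\mathcal K$, the procedure obtains $K^{t+1}$ from $K^t$ by one round. Rahimian and Mehrotra (2021, Theorem 3) show that (2) holds for all sufficiently large $q$.

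Our upper bounds use only one property of this sequence. For $\delta\ge0$, let

$$
\mathcal C^\delta_{ij}(C):=\operatorname{conv}\{z\in C\mid |r_{ij}(z)|\le\delta\}.
$$

**Definition 1.** Convex sets $K^0=\mathcal K,K^1,K^2,\dots$ form a *$\delta$-sequence* if $\mathcal F\subseteq K^{t+1}\subseteq\mathcal C^\delta_{ij}(K^t)$ for all $t\ge0$ and all $(i,j)$.

**Proposition 1.** *The procedure generates a $\delta$-sequence for every $\delta\ge(D_x+D_y)^2/(16q^2)$. With the exact operators $\mathcal C^0_{ij}$ in place of $\mathcal P^q_{ij}$, it generates a $0$-sequence.*

*Proof.* Each interval has length at most $(D_x+D_y)/(2q)$. Hence (3) gives $\mathcal C^0_{ij}(C)\subseteq\mathcal P^q_{ij}(C)\subseteq\mathcal C^\delta_{ij}(C)\subseteq C$. In particular, no step removes a point of $\mathcal F$. If $C\subseteq K^t$ is the set entering step $(i,j)$ of round $t+1$, then $K^{t+1}\subseteq\mathcal C^\delta_{ij}(C)\subseteq\mathcal C^\delta_{ij}(K^t)$. The same argument applies to the exact operators with $\delta=0$. □

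## 3 Finite Convergence of the Convexification Procedure

We begin with the main upper bound.

**Theorem 1.** *Let $0\le\delta<\epsilon\le\Gamma$, and let $\{K^t\}$ be a $\delta$-sequence. Then*

$$
\operatorname{conv}(\mathcal F)\subseteq K^t\subseteq\operatorname{conv}(\mathcal F^\epsilon)\qquad\text{for all}\quad t\ge1+\frac{\Gamma}{\epsilon-\delta}\ln\frac{5\Gamma}{\epsilon-\delta}.
$$

Theorem 1 removes the limit from (2) without enlarging $\operatorname{conv}(\mathcal F^\epsilon)$ to a neighborhood. The dimension and the constraints enter the bound only through $\Gamma$.

The proof needs two lemmas. It measures progress by variance, a familiar device in the analysis of relaxation hierarchies; see, e.g., Barak et al. (2011). Let $x^\circ,y^\circ$ be the centers of the two enclosing balls, and define

$$
\Phi(z):=\frac{D_y}{2D_x}\|x-x^\circ\|^2+\frac{D_x}{2D_y}\|y-y^\circ\|^2 .
$$

Then $0\le\Phi\le\Gamma/4$ on $\mathcal K$.

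**Lemma 1.** *Let $\{K^t\}$ be a $\delta$-sequence. Every $z\in K^{t+1}$ is a convex combination $\sum_l\lambda_lz^l$ of points of $K^t$ with*

$$
\sum_l\lambda_l\Phi(z^l)\ge\Phi(z)+\nu(z)-\delta .
$$

*In particular, $\nu\le\delta+\Gamma/4$ on $K^1$.*

*Proof.* Any convex combination $z=\sum_l\lambda_lz^l$ satisfies

$$
R(z)=\sum_l\lambda_lR(z^l)+\sum_l\lambda_l(x^l-x)(y^l-y)^\top . \tag{4}
$$

Choose $(i,j)$ with $|r_{ij}(z)|=\nu(z)$. Since $z\in\mathcal C^\delta_{ij}(K^t)$, we may take $z^l\in K^t$ with $|r_{ij}(z^l)|\le\delta$. By (4) and the arithmetic-geometric mean inequality,

$$
\nu(z)-\delta\le\sum_l\lambda_l\|x^l-x\|\,\|y^l-y\|\le\sum_l\lambda_l\Big(\frac{D_y}{2D_x}\|x^l-x\|^2+\frac{D_x}{2D_y}\|y^l-y\|^2\Big).
$$

The right-hand side equals $\sum_l\lambda_l\Phi(z^l)-\Phi(z)$. □

**Lemma 2.** *Let $\{K^t\}$ be a $\delta$-sequence, $\epsilon'\ge\delta$, and $\lambda\in[0,1]$. If $\hat z\in\operatorname{conv}(\mathcal F^{\epsilon'})$ and $\tilde z\in K^1$, then $(1-\lambda)\hat z+\lambda\tilde z\in\operatorname{conv}(\mathcal F^{\epsilon'+5\lambda\Gamma/4})$.*

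*Proof.* The point depends affinely on $\hat z$, so we may assume $\hat z\in\mathcal F^{\epsilon'}$. The point lies in $\mathcal K$. The last sum in (4) is now $\lambda(1-\lambda)(\hat x-\tilde x)(\hat y-\tilde y)^\top$, which has norm at most $\lambda\Gamma$. By Lemma 1, the violation is at most

$$
(1-\lambda)\epsilon'+\lambda(\delta+\Gamma/4)+\lambda\Gamma\le\epsilon'+5\lambda\Gamma/4 .\qquad\square
$$

*Proof of Theorem 1.* The first inclusion is part of Definition 1. For the second, put

$$
\gamma:=\epsilon-\delta,\qquad\epsilon':=\delta+\gamma/2,\qquad\rho:=1-\gamma/\Gamma,\qquad\psi:=\Gamma/2-\Phi .
$$

Then $\Gamma/4\le\psi\le\Gamma/2$ on $\mathcal K$.

We claim that, for $t\ge1$, every $z\in K^t$ is a convex combination of points of $K^1$ in which the points outside $\mathcal F^{\epsilon'}$ have total weight at most $4\rho^{t-1}\psi(z)/\Gamma$. For $t=1$ this bound is at least one, so the claim holds.

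Assume the claim for $t$, and let $z\in K^{t+1}$. If $z\in\mathcal F^{\epsilon'}$, take the trivial combination. Otherwise $\nu(z)-\delta>\gamma/2$, and Lemma 1 gives $z=\sum_l\lambda_lz^l$ with $z^l\in K^t$ and

$$
\sum_l\lambda_l\psi(z^l)\le\psi(z)-\gamma/2\le\rho\,\psi(z).
$$

Substituting the combinations for the points $z^l$ proves the claim for $t+1$.

For $t$ as in the theorem, the weight $\lambda$ outside $\mathcal F^{\epsilon'}$ satisfies

$$
\lambda\le2e^{-(t-1)\gamma/\Gamma}\le\frac{2\gamma}{5\Gamma}<1 .
$$

Since $K^1$ is convex, $z=(1-\lambda)\hat z+\lambda\tilde z$ for some $\hat z\in\operatorname{conv}(\mathcal F^{\epsilon'})$ and $\tilde z\in K^1$. As $\epsilon'+5\lambda\Gamma/4\le\epsilon$, Lemma 2 gives $z\in\operatorname{conv}(\mathcal F^\epsilon)$. □

**Corollary 1.** *Let $0<\epsilon\le\Gamma$. The procedure of Section 2 satisfies $\operatorname{conv}(\mathcal F)\subseteq K^t\subseteq\operatorname{conv}(\mathcal F^\epsilon)$ whenever*

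$$
q\ge\frac{D_x+D_y}{\sqrt{8\epsilon}}\qquad\text{and}\qquad t\ge1+\frac{2\Gamma}{\epsilon}\ln\frac{10\Gamma}{\epsilon}.
$$

*Proof.* Apply Proposition 1 and Theorem 1 with $\delta=\epsilon/2$. □

**Remark 1.** For unit boxes one may take $\Gamma=\sqrt{nm}$. If linear constraints confine $x$ and $y$ to standard simplices, one may take $\Gamma=4$ in every dimension. Corollary 1 also holds for the parallel update $K^{t+1}=\bigcap_{i,j}\mathcal P^q_{ij}(K^t)$, which generates a $\delta$-sequence as well. □

The logarithm disappears if we ask only for a small average violation or for a proof of infeasibility.

**Theorem 2.** *Let $\{K^t\}$ be a $\delta$-sequence and $t\ge1$. Every $z\in K^t$ is a convex combination $\sum_l\lambda_lz^l$ of points of $K^1$ with $\sum_l\lambda_l\nu(z^l)\le\delta+\Gamma/(4t)$. Consequently:*

1. *If $\epsilon>\delta$ and $\mathcal F^\epsilon=\emptyset$, then $K^t=\emptyset$ for $t\ge\Gamma/(4(\epsilon-\delta))$.*
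2. *If $\mathcal F\neq\emptyset$ and $\operatorname{dist}(z,\mathcal F)\le\chi\,\nu(z)^\alpha$ on $K^1$ for some $\chi>0$ and $\alpha\in(0,1]$, then $d_H(K^t,\operatorname{conv}(\mathcal F))\le\chi(\delta+\Gamma/(4t))^\alpha$.*

*Proof.* Apply Lemma 1 repeatedly, starting from $Z_0=z$. This gives finitely supported random points $Z_k\in K^{t-k}$, $0\le k\le t$, with mean $z$ and

$$
\mathbb E\,\Phi(Z_{k+1})-\mathbb E\,\Phi(Z_k)\ge\mathbb E\,\nu(Z_k)-\delta .
$$

The left-hand sides sum to at most $\Gamma/4$. Hence $\mathbb E\,\nu(Z_k)\le\delta+\Gamma/(4t)$ for some $k<t$. Part 1 follows because some point in the support has violation at most the mean. Part 2 follows from the convexity of $\operatorname{dist}(\cdot,\operatorname{conv}(\mathcal F))$ and Jensen's inequality. □

## 4 Optimality of the Convexification Procedure

Our lower bounds apply to a class of procedures wider than that of Section 2.

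**Definition 2.** Let $A_1,\dots,A_T\in\mathbb R^{n\times m}$. Convex sets $C_0=\mathcal K,C_1,\dots,C_T$ form a *chain of length $T$* for these matrices if

$$
C_k\supseteq\{z\in C_{k-1}\mid A_k\bullet R(z)=0\},\qquad k\in[T].
$$

Every set in a chain contains $\operatorname{conv}(\mathcal F)$. The steps of Section 2 form a chain with matrices $u_iv_j^\top$, for any $q$. So does any sequence of cuts derived from single-vector disjunctions whose vectors come from a singular value decomposition, as in Fampa and Lee (2021). Definition 2 also allows matrices of any rank.

Each proof below keeps one point in the relaxation by moving it a short way toward $\operatorname{conv}(\mathcal F)$ before every step. This scheme goes back to the infinite-rank example of Cook et al. (1990).

### 4.1 Lower Bound: Fixed Bases

**Theorem 3.** *Let $n,m\ge2$ and $0<\epsilon\le1/48$, and fix any orthonormal bases. There is a feasible instance of (1) with $p=2$ and $D_x=D_y=4$ on which the procedure of Section 2 satisfies*

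$$
K^t\not\subseteq\operatorname{conv}(\mathcal F^\epsilon)\qquad\text{for all}\quad t\le\frac{1}{192\,\epsilon}\ln\frac1{3\epsilon}.
$$

*This holds for every $q$, for the exact operators $\mathcal C^0_{ij}$, and for every order of the steps within each round.*

Here $\Gamma=16$, and rescaling $x$ and $W$ multiplies $\Gamma$ and the residual by the same factor. Thus Corollary 1 is optimal up to an absolute constant for all large values of $\Gamma/\epsilon$. The proof rests on the following construction, which we use again in Section 4.2.

**Construction 1.** Take $0<\sigma\le1/9$, unit vectors $a\in\mathbb R^n$ and $b\in\mathbb R^m$, subspaces $U\subseteq\mathbb R^n$ and $V\subseteq\mathbb R^m$, and shifts $x^*\in\mathbb R^n$ and $y^*\in\mathbb R^m$. Let $\mathcal G$ consist of the point

$$
\langle x^*+a,\ y^*+\sigma b;\ -2\sigma ab^\top\rangle
$$

and of all points

$$
\langle x^*-(\sigma/s)a+\xi,\ y^*+sb+\eta;\ 0\rangle
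$$

with $s\in[\sigma,1]$, $\xi\in U$, $\eta\in V$, and $\|\xi\|,\|\eta\|\le1$. The *cost* of a matrix $A$ is

$$
c(A):=|a^\top Ab|\,/\,\|P_UAP_V\|.
$$

The cost is $0$ if the numerator vanishes, and $+\infty$ if only the denominator vanishes.

**Lemma 3.** *Suppose $\mathcal G\subseteq\mathcal K$. Consider a chain whose costs $c_k:=c(A_k)$ satisfy*

$$
\max_kc_k\le\frac1{16\sigma},\qquad\sum_{k=1}^Tc_k\le\frac{\ln(1/\sigma)}{16\sigma}. \tag{5}
$$

*Then $C_T$ contains a point $\langle x^*+\ell a,\ y^*+sb;\ M-2\sigma ab^\top\rangle$ with $\ell\ge\sqrt\sigma$ and $M=P_UMP_V$.*

*Proof.* The map $\langle x,y;R\rangle\mapsto\langle x-x^*,y-y^*;R\rangle$ is an affine bijection of the lifted space that preserves residuals. We may therefore assume $x^*=0$ and $y^*=0$. Write

$$
[\ell,s,M]:=(\ell a,\ sb,\ M-\sigma ab^\top).
$$

This point is affine in $(\ell,s,M)$, and its residual is $M-(\sigma+\ell s)ab^\top$. The first point of $\mathcal G$ is $[1,\sigma,0]$.

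Let $\mathcal B:=\operatorname{conv}\{\xi\eta^\top\mid\xi\in U,\ \eta\in V,\ \|\xi\|,\|\eta\|\le1\}$, a convex set symmetric about $0$. Averaging the points of $\mathcal G$ with parameters $(s,\xi,\eta)$ and $(s,-\xi,-\eta)$ shows that

$$
[-\sigma/s,\ s,\ N]\in\operatorname{conv}(\mathcal F)\qquad\text{for all } s\in[\sigma,1],\ N\in\mathcal B. \tag{6}
$$

Put $c_0:=0$ and $M_0:=0$. For $k\ge1$, choose $M_k\in2\sigma c_k\mathcal B$ with

$$
A_k\bullet M_k=2\sigma\,a^\top A_kb . \tag{7}
$$

If $c_k=0$, take $M_k=0$. Otherwise take $M_k=\pm2\sigma c_k\,\xi\eta^\top$, where $\xi,\eta$ are leading singular vectors of $P_UA_kP_V$.

Let $\theta_k:=2\sigma(c_{k-1}+c_k)$, so $\theta_k\le1/4$ by (5). Since $M_k-(1-\theta_k)M_{k-1}\in\theta_k\mathcal B$, there is $N_k\in\mathcal B$ with $M_k=(1-\theta_k)M_{k-1}+\theta_kN_k$.

Let $\mu_k>1$ solve $\mu_k-1/\mu_k=2/(1-\theta_k)$. Then $\mu_k\le3$, and

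$$
(1-\theta_k+\theta_k\mu_k)(1-\theta_k-\theta_k/\mu_k)=(1-\theta_k)^2+2\theta_k-\theta_k^2=1. \tag{8}
$$

Define $s_0:=\sigma$ and $s_k:=(1-\theta_k+\theta_k\mu_k)s_{k-1}$. Each factor lies in $[1,1+2\theta_k]$, so (5) gives

$$
\sigma\le s_k\le\sigma\exp\Big(8\sigma\sum_{l=1}^Tc_l\Big)\le\sqrt\sigma .
$$

In particular, $\mu_ks_{k-1}\in[\sigma,1]$.

Now put $z_k:=[\sigma/s_k,s_k,M_k]$, so that $z_0\in C_0$. By (8),

$$
z_k=(1-\theta_k)z_{k-1}+\theta_k\Big[-\frac{\sigma}{\mu_ks_{k-1}},\ \mu_ks_{k-1},\ N_k\Big].
$$

If $z_{k-1}\in C_{k-1}$, then (6) and convexity give $z_k\in C_{k-1}$. The residual of $z_k$ is $M_k-2\sigma ab^\top$, so $A_k\bullet R(z_k)=0$ by (7). Hence $z_k\in C_k$. By induction $z_T\in C_T$, and $\sigma/s_T\ge\sqrt\sigma$. □

*Proof of Theorem 3.* Put $\sigma:=3\epsilon\le1/16$ and

$$
a:=\frac{u_1+u_2}{\sqrt2},\quad a':=\frac{u_1-u_2}{\sqrt2},\quad b:=\frac{v_1+v_2}{\sqrt2},\quad b':=\frac{v_1-v_2}{\sqrt2}.
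$$

The instance has the two constraints

$$
b^\top y\ge0,\qquad(a^\top x)(b^\top y)\le-\sigma,
$$

and the bounds $|x_i|\le|a_i|+|a'_i|$ and $|y_j|\le|b_j|+|b'_j|$. Both box diagonals have length at most $4$.

On $\mathcal F^\epsilon$ we have $a^\top Wb\le-3\epsilon$ and $|a^\top R(z)b|=\frac12\big|\sum_{i,j\le2}r_{ij}(z)\big|\le2\epsilon$. Hence $(a^\top x)(b^\top y)<0$. Since $b^\top y\ge0$, it follows that $a^\top x<0$ on $\mathcal F^\epsilon$, and therefore on $\operatorname{conv}(\mathcal F^\epsilon)$.

Apply Construction 1 with $U=\mathbb Ra'$, $V=\mathbb Rb'$, and zero shifts. Every point of $\mathcal G$ satisfies the bounds, $b^\top y\ge0$, and $a^\top Wb=-\sigma$. So $\mathcal G\subseteq\mathcal K$, and the instance is feasible. The cost of $u_iv_j^\top$ is $1$ if $i,j\le2$ and $0$ otherwise. Thus $t$ rounds cost $4t$, and (5) holds for $t$ in the stated range. Lemma 3 gives a point of $K^t$ with $a^\top x>0$. □

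### 4.2 Lower Bound: Arbitrary Equations

On the preceding instance, one step with the matrix $ab^\top$ enforces $a^\top x<0$. We now show that in general no well-chosen sequence of matrices avoids the lower bound.

**Theorem 4.** *Let $n,m\ge21$ and $\epsilon>0$, and suppose $\sigma:=600\sqrt{nm}\,\epsilon\le10^{-4}$. There is a feasible instance of (1) on the box $[-2,2]^{n+m}$, with $\mathcal K$ a polytope, such that every chain of length*

$$
T\le\frac{\ln(1/\sigma)}{224\,\sigma}
$$

*has $C_T\not\subseteq\operatorname{conv}(\mathcal F^\epsilon)$. This holds for any choice of the bases defining $\mathcal F^\epsilon$.*

The instance is fixed before the matrices are chosen. For fixed $n$ and $m$, Corollary 1 gives a successful chain of length $O(\epsilon^{-1}\log(1/\epsilon))$ on this box. The cyclic procedure therefore has the optimal worst-case order in $\epsilon$ among all chains.

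The proof combines copies of Construction 1 in all orientations, so that any given chain is cheap for one of them. To keep mixtures of different copies from creating unwanted $\epsilon$-feasible points, we attach a label to each copy. The labels are an elementary, one-sided version of the snowflake embedding of Assouad (1983). Let $\mathbb S^2$ be the unit sphere of $\mathbb R^3$.

**Lemma 4.** *There is a map $L:\mathbb S^2\times\mathbb S^2\to[0,2]^{18}$ such that, for all $\omega=(a,b)$ and $\tilde\omega=(\tilde a,\tilde b)$,*

$$
\|a-\tilde a\|+\|b-\tilde b\|\le10\,\|L(\omega)-L(\tilde\omega)\|^2 .
$$

*Proof.* For each $\tau\in[-1,1]$, fix an expansion $\tau=-1+\sum_{j\ge0}\beta_j2^{-j}$ with $\beta_j\in\{0,1\}$. Assign to $\tau$ the three numbers $\sum_{j\equiv r\ (\mathrm{mod}\ 3)}\beta_j2^{-j/2}$, $r=0,1,2$. They lie in $[0,2]$.

If the expansions of $\tau$ and $\tilde\tau$ first differ at index $i$, then $|\tau-\tilde\tau|\le2^{1-i}$. The assigned numbers with $r\equiv i \pmod 3$ differ by at least

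$$
2^{-i/2}\Big(1-\sum_{l\ge1}2^{-3l/2}\Big)\ge0.45\cdot2^{-i/2}.
$$

So $|\tau-\tilde\tau|$ is at most ten times the squared distance between the triples. Apply this to the six coordinates of $\omega$ and add the inequalities. □

*Proof of Theorem 4.* Put $\hat\epsilon:=\sqrt{nm}\,\epsilon$. Then $\sigma=600\hat\epsilon$, and $\|R(z)\|_F\le\hat\epsilon$ on $\mathcal F^\epsilon$ for any bases. A prime will denote coordinates $1,\dots,3$ of a vector, and a double prime coordinates $4,\dots,21$. For matrices they denote the corresponding diagonal blocks. We identify $\mathbb R^3$ with the first three coordinates.

*Step 1: The copies.* For $\omega=(a,b)\in\mathbb S^2\times\mathbb S^2$, let $\mathcal G_\omega$ be the set from Construction 1 with the following data. The subspaces $U$ and $V$ are the orthogonal complements of $a$ and $b$ in $\mathbb R^3$. Both shifts equal $L(\omega)$ in coordinates $4,\dots,21$ and vanish elsewhere. Every point of $\mathcal G_\omega$ lies over the box and satisfies

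$$
\|x'\|,\|y'\|,\|W'\|\le2,\qquad b^\top y'\ge0,\qquad a^\top W'b=-\sigma,
$$

$$
x''=y''=L(\omega),\qquad W''=L(\omega)L(\omega)^\top .
$$

Let $\mathcal K_0$ be the closed convex hull of $\bigcup_\omega\mathcal G_\omega$, a compact set. Define the affine functions

$$
\Lambda_\omega(z):=\operatorname{tr}W''-2L(\omega)^\top x''+\|L(\omega)\|^2 .
$$

On $\mathcal G_{\tilde\omega}$ we have $\Lambda_\omega=\|L(\omega)-L(\tilde\omega)\|^2$. By Lemma 4 and the triangle inequality, the following affine inequalities hold on every $\mathcal G_{\tilde\omega}$, and hence on $\mathcal K_0$, for all $\omega=(a,b)$ and $\omega_0$:

$$
b^\top y'\ge-20\Lambda_\omega(z),\qquad a^\top W'b\le-\sigma+20\Lambda_\omega(z), \tag{9}
$$

$$
\|L(\omega)-L(\omega_0)\|^2\le2\Lambda_\omega(z)+2\Lambda_{\omega_0}(z). \tag{10}
$$

For a convex combination $z=\sum_l\lambda_lz^l$ with $z^l\in\mathcal G_{\omega_l}$,

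$$
\sum_l\lambda_l\Lambda_{\omega_l}(z)=\sum_{k,l}\lambda_k\lambda_l\|L(\omega_k)-L(\omega_l)\|^2=2\operatorname{tr}R(z)''.
$$

The functions $\Lambda_\omega$ have uniformly bounded coefficients, so their infimum is continuous. It follows that

$$
\inf_\omega\Lambda_\omega(z)\le2\operatorname{tr}R(z)''\le2\sqrt{18}\,\|R(z)\|_F\qquad\text{on }\mathcal K_0. \tag{11}
$$

*Step 2: The instance.* Define the continuous convex function

$$
H(z):=\sup_{\omega=(a,b)}\big(a^\top x'-40\Lambda_\omega(z)\big).
$$

Let $z\in\mathcal K_0$ with $\|R(z)\|_F\le\hat\epsilon$. We show that $H(z)<\sigma$. By (11), some $\omega_0=(a_0,b_0)$ has $\Lambda_{\omega_0}(z)\le9\hat\epsilon$. Then (9) gives

$$
b_0^\top y'\ge-180\hat\epsilon,\qquad(a_0^\top x')(b_0^\top y')\le-\sigma+181\hat\epsilon=-419\hat\epsilon .
$$

If $a_0^\top x'$ were nonnegative, it would lie in $[0,2]$ and the product would be at least $-360\hat\epsilon$. So $a_0^\top x'<0$. For every $\omega=(a,b)$, Lemma 4 and (10) now yield

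$$
a^\top x'\le2\|a-a_0\|\le20\|L(\omega)-L(\omega_0)\|^2\le40\Lambda_\omega(z)+360\hat\epsilon .
$$

Thus $H(z)\le360\hat\epsilon<\sigma$.

We have shown that the closed set $\{z\mid\|R(z)\|_F\le\hat\epsilon,\ H(z)\ge\sigma\}$ misses $\mathcal K_0$. The set $\mathcal K_0$ is the intersection of a decreasing sequence of polytopes lying over the box. By compactness, the closed set misses one of these polytopes, which we take as $\mathcal K$. Its linear inequalities define an instance of (1), feasible because $\mathcal G_\omega\subseteq\mathcal K$. Since $H$ is convex,

$$
H<\sigma\quad\text{on }\operatorname{conv}(\mathcal F^\epsilon). \tag{12}
$$

*Step 3: A cheap copy.* Consider any chain of length $T$ as in the theorem. Draw $a$ and $b$ independently and uniformly from $\mathbb S^2$. For a fixed nonzero $3\times3$ matrix $B$ with leading left singular vector $u$,

$$
\|P_UB\|\ge\|B\|\,\|P_Uu\|=\|B\|\sqrt{1-(a^\top u)^2}.
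$$

Since $a^\top u$ is uniform on $[-1,1]$,

$$
\mathbb E\,\big(\|B\|/\|P_UB\|\big)^{3/2}\le\int_0^1(1-\tau^2)^{-3/4}\,d\tau\le4 .
$$

The same bound holds for multiplication by $P_V$ on the right. If $A'=0$, then $c(A)=0$. Otherwise, almost surely,

$$
c(A)\le\frac{\|A'\|}{\|P_UA'\|}\cdot\frac{\|P_UA'\|}{\|P_UA'P_V\|}.
$$

Integrating over $b$ and then over $a$ gives $\mathbb E\,c(A)^{3/2}\le16$, and so $\mathbb E\,c(A)\le16^{2/3}<7$. By Markov's inequality and a union bound,

$$
\Pr\Big[\sum_kc_k>14T\Big]\le\frac12,\qquad
\Pr\Big[\max_kc_k>\frac1{16\sigma}\Big]\le1024\,T\sigma^{3/2}\le4.6\sqrt\sigma\ln\frac1\sigma<\frac12 .
$$

The last inequality uses $\sigma\le10^{-4}$. Since $14T\le\ln(1/\sigma)/(16\sigma)$, some $\omega=(a,b)$ satisfies (5).

For this $\omega$, Lemma 3 gives $z\in C_T$ with $a^\top x'\ge\sqrt\sigma$, $x''=y''=L(\omega)$, and $R(z)''=0$. Then $\Lambda_\omega(z)=0$, so $H(z)\ge\sqrt\sigma>\sigma$. By (12), $z\notin\operatorname{conv}(\mathcal F^\epsilon)$. □

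### 4.3 Lower Bound: Exact Convexification

The instances above depend on $\epsilon$. We close with a single instance on which no chain reaches $\operatorname{conv}(\mathcal F)$:

$$
\{(x,y)\in[-1,1]^2\times[-1,1]^2\mid x_1y_1=0,\ x_1y_2=x_2\}. \tag{13}
$$

Here $\mathcal K$ is given by the box, $W_{11}=0$, and $W_{12}=x_2$. On $\mathcal F$ we have $W_{21}=x_1y_1y_2=0$.

**Theorem 5.** *For the set (13), the last set $C_T$ of every chain of length $T$ contains a point with $W_{21}\ge1/(1+832T)$. Hence*

$$
d_H(C_T,\operatorname{conv}(\mathcal F))\ge\frac1{1+832T}.
$$

*Proof.* Fix $y\in Y:=[\frac14,\frac12]^2$, to be chosen below. For $w\in\mathbb R^3$ and $h\in\mathbb R$, let $[w,h]$ be the point with this $y$ and with

$$
x=(w_1,w_2),\qquad W=\begin{pmatrix}0&w_2\\h&w_3\end{pmatrix}.
$$

It is affine in $(w,h)$, and $[0,1]\in\mathcal K$.

For $\tau\in\{-1,0,1\}$, the pairs $(\pm(1,\tau),(0,\tau))$ and $(0,(4y-(0,\tau))/3)$ belong to (13). Combining their lifts with weights $1/4$ and $3/4$ gives $[\pm(1,\tau,\tau^2)/4,\,0]\in\operatorname{conv}(\mathcal F)$. The convex hull of these six vectors $w$ contains $\pm e_1/4$, $\pm e_2/4$, and $\pm e_3/8$. Therefore

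$$
[w,0]\in\operatorname{conv}(\mathcal F)\qquad\text{whenever }\|w\|_1\le1/8. \tag{14}
$$

For a matrix $A$, direct expansion gives $A\bullet R([w,h])=A_{21}h+\varphi(A)^\top w$, where

$$
\varphi(A):=(-A_{11}y_1-A_{12}y_2,\ \ A_{12}-A_{21}y_1-A_{22}y_2,\ \ A_{22}).
$$

In this proof the cost of $A$ is $c(A):=|A_{21}|/\|\varphi(A)\|_\infty$, with the conventions of Construction 1.

We claim that $\mathbb E\,c(A)\le52$ when $y$ is uniform on $Y$. This is clear if $A_{21}=0$, so scale to $A_{21}=1$. Suppose $\|\varphi(A)\|_\infty\le\tau$. The last two coordinates give $|A_{12}-y_1|\le3\tau/2$. The first then gives

$$
y_1|A_{11}+y_2|\le\tau+y_2|y_1-A_{12}|\le7\tau/4,
$$

so $|A_{11}+y_2|\le7\tau$. Thus $y$ lies in a fixed rectangle of area $42\tau^2$, an event of probability at most $672\tau^2\le(26\tau)^2$. It follows that

$$
\mathbb E\,c(A)\le\int_0^\infty\min\{1,(26/r)^2\}\,dr=52 .
$$

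We can therefore choose $y\in Y$ so that the costs $c_k:=c(A_k)$ sum to at most $52T$. Choose $\zeta_k\in\mathbb R^3$ with $\|\zeta_k\|_1=c_k$ and $\varphi(A_k)^\top\zeta_k=-(A_k)_{21}$. Put $c_0:=0$, $\zeta_0:=0$, $h_0:=1$, and

$$
\frac1{h_k}:=\frac1{h_{k-1}}+8(c_{k-1}+c_k),\qquad z_k:=[h_k\zeta_k,\ h_k].
$$

Then $z_0\in C_0$ and $A_k\bullet R(z_k)=0$ for $k\ge1$. If $c_{k-1}+c_k=0$, then $z_k=z_{k-1}$. Otherwise,

$$
z_k=\frac{h_k}{h_{k-1}}z_{k-1}+\Big(1-\frac{h_k}{h_{k-1}}\Big)\Big[\frac{\zeta_k-\zeta_{k-1}}{8(c_{k-1}+c_k)},\ 0\Big],
$$

and the last point lies in $\operatorname{conv}(\mathcal F)$ by (14). In both cases $z_{k-1}\in C_{k-1}$ implies $z_k\in C_{k-1}$, and hence $z_k\in C_k$. Finally, $1/h_T\le1+16\sum_kc_k\le1+832T$. □

**Remark 2.** For (13), the identity $W_{21}=R_{21}+y_1R_{12}-y_2R_{11}$ holds on $\mathcal K$. Hence $|W_{21}|\le\sqrt3\,\|R\|_F\le4\nu$ for any bases. By Theorems 2 and 5, with $\Gamma=8$, the maximum of $W_{21}$ after $t\ge1$ rounds of exact steps lies between $1/(1+3328t)$ and $8/t$. In particular, the order $1/t$ of the average violation in Theorem 2 cannot be improved. □

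**Remark 3.** Rahimian and Mehrotra (2021, Section 4) contrast their limit theorem with the finite procedure of Saxena et al. (2010). Theorem 5 shows that this difference cannot be removed by changing the bases, the order of the steps, or the disjunctions. Theorems 3 and 5 remain true if sufficiently large bounds on $W$ are added to $\mathcal K$, since their proofs use only a bounded set of points. □

## 5 Discussions and Future Research

For $n,m\ge2$ and sufficiently fine disjunctions, the cyclic procedure enters $\operatorname{conv}(\mathcal F^\epsilon)$ after $\Theta((\Gamma/\epsilon)\log(\Gamma/\epsilon))$ rounds in the worst case. For fixed $n,m\ge21$, this order in $\epsilon$ is optimal among all procedures that impose one bilinear equation at a time. As in (2), each convex hull operation is taken to be exact, so our bounds count operations and not running time. We have not optimized the constants.

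Three questions remain open. First, the logarithmic lower bounds use instances that depend on $\epsilon$, and in Theorem 4 the number of constraints may grow as $\epsilon$ decreases. We do not know whether a single instance of (1) can require the logarithm. Second, we have not determined how the length of the best chain depends on $n$ and $m$. Third, Definition 2 does not cover the closure that intersects the convexifications for all matrices $A$ at once. Theorem 1 applies to that closure, but it may converge faster.
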